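\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[top=3.2cm,bottom=3.3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Assu}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oa}{\overline{\alpha}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{A Short Proof of the CUSUM Limit Theorems\\ for Time Dependent Spherical Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
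\maketitle

\begin{abstract}
Caponera, Marinucci and Vidotto proved that a studentized CUSUM process, built from the harmonic coefficients of a time dependent spherical random field, converges to a Brownian bridge when the mean is constant in time. They also described its behavior under local and non-local alternatives. This paper gives a short, self-contained proof of both theorems. All moment estimates come from one elementary inequality for cumulants of weighted sums, and no tightness criterion or compactness argument is used. At no extra cost, the proof relaxes the bandwidth condition from $q_N=o(\sqrt N)$ to $q_N=o(N)$ and gives the exact first-order size of the statistic under non-local alternatives.
\end{abstract}

\tableofcontents

\section{Introduction}

A sequence of global maps, such as yearly surface temperatures, can drift in ways that its spatial average does not reveal. Spherical harmonics separate the angular scales of each map, so that a change in the mean can be sought within a chosen range of scales. Caponera, Marinucci and Vidotto \cite{CMV} proposed a CUSUM test for this task. Assuming summable cumulants, they proved that the test process converges to a Brownian bridge under the null \cite[Theorem 1]{CMV}, and they found its local power and its rate of divergence under the alternative \cite[Theorem 2]{CMV}.

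Their proof has five parts. The long-run variance estimator is controlled one lag at a time. The limiting covariance is computed by a truncation argument. A multivariate central limit theorem is obtained from cumulants. Tightness in the Skorohod space is derived from a moment criterion, through an expansion of mixed fourth moments. Finally, the alternative is treated in several regimes. Some of these steps can be delegated to the literature on scalar time series, but this only moves the work elsewhere. The closest result there that we know, \cite[Theorem 3.1]{BHKS}, takes the invariance principle as a hypothesis and quotes the consistency of the variance estimator from \cite{GKLT}. Its companion \cite[Theorem 3.2]{BHKS} covers a single jump of shrinking size.

The aim of this note is to prove both theorems from first principles, with fewer and lighter steps. We start from the inequality
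\begin{equation}\label{eq:intro}
\Big|\kappa_p\Big(\sum_i w_i\xi_i\Big)\Big|\le \Lambda\sum_i|w_i|^p ,
\end{equation}
where $\kappa_p$ is the $p$-th cumulant and $\Lambda$ bounds the absolute row sums of the joint cumulants of the $\xi_i$. It follows at once from the inequality of arithmetic and geometric means, and we use it in two ways.

First, we regard the variance estimator as a banded quadratic form and apply \eqref{eq:intro} to the \emph{products} of pairs of observations. This handles all lags together. The cross terms caused by centering or by a trend are weighted sums, so \eqref{eq:intro} handles them as well.

Second, we add up the harmonic coefficients before estimating anything, which leaves one scalar sequence. Its limiting covariance follows by polarization, and \eqref{eq:intro} gives both asymptotic normality and a fourth moment bound. A one-line recursion then shows that the CUSUM path is within $O(k^{-1/4})$ of its discretization on a grid of mesh $1/k$. Thus we need no tightness criterion, and neither Prokhorov's theorem nor a description of the compact subsets of $D[0,1]$. All regimes of the alternative are read off from the single identity \eqref{eq:master}.

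The tools are classical, and our contribution is the economy with which they are combined. The cumulant method for time series is that of Brillinger \cite{Brillinger}, and for $p=2$ the bound \eqref{eq:intro} is Schur's test. Approximating the path on a fixed grid goes back to Erd\H{o}s and Kac \cite{EK} and Donsker \cite{Donsker}. The recursion is the bisection argument for maximal inequalities, see \cite{Serfling,Moricz}. For scalar stationary series, consistency of Bartlett's estimator with bandwidth $o(N)$ is well known \cite{Anderson,GKLT}. So is its inflation by a varying mean; see \cite{Vogelsang,CDP} and, in the present setting, \cite[Lemma 2]{CMV}. From \cite{CMV} we keep the splitting into noise and trend, and the use of cumulants for the finite-dimensional distributions. No result of these papers is used in the proofs.

\section{Model}

We work in the setting of \cite{CMV}. Fix integers $0\le\underline\ell\le\overline\ell$, and let
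\[
\triangle:=\{(\ell,m):\ \underline\ell\le\ell\le\overline\ell,\ |m|\le\ell\}.
\]
We write $\sum_\triangle$ for a sum over this finite set, $Y_{\ell m}$ for the real orthonormal spherical harmonics, $[\cdot]$ for the integer part and $\|\cdot\|_\infty$ for the supremum norm of a function or a vector. Implied constants may depend on the model, but not on the sample size $N$.

\subsection{The null hypothesis}

The noise $\{Z(x,t):x\in\mathbb S^2,\ t\in\Z\}$ is a centered field with finite variance, whose law is invariant under rotations and time shifts. Its coefficients $a_{\ell m}(t):=\int_{\mathbb S^2}Z(x,t)Y_{\ell m}(x)\,dx$ are centered and jointly strictly stationary. By isotropy (see \cite{MP} and \cite[Section 2.1]{CMV}), their covariances have the form
\begin{equation}\label{eq:orth}
\E[a_{\ell m}(t+\tau)\,a_{\ell'm'}(t)]=C_\ell(\tau)\,\delta_{\ell\ell'}\,\delta_{mm'} .
\end{equation}
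The geometry of the sphere plays no further role. We observe
\[
T(x,t)=Z(x,t)+\mu(x,t),\qquad t=1,\dots,N,
\]
where $\mu(\cdot,t)\in L^2(\mathbb S^2)$ is deterministic, with harmonic coefficients $\mu_{\ell m}(t)$.

\begin{Assu}[Null hypothesis $H_0$]
The mean $\mu(\cdot,t)$ does not depend on $t$.
\end{Assu}

\subsection{Conditions on the cumulants}

\begin{Assu}\label{as:cum}
The coefficients indexed by $\triangle$ have moments of all orders and, for every $p\ge2$ and $(\ell_1,m_1),\dots,(\ell_p,m_p)\in\triangle$,
\[
\sum_{t_2,\dots,t_p\in\Z}\big|\cum\big(a_{\ell_1m_1}(0),a_{\ell_2m_2}(t_2),\dots,a_{\ell_pm_p}(t_p)\big)\big|<\infty .
\]
\end{Assu}

\begin{Assu}\label{as:pos}
For $\underline\ell\le\ell\le\overline\ell$, we have $2\pi f_\ell(0):=\sum_{\tau\in\Z}C_\ell(\tau)>0$.
\end{Assu}

The latter assumption serves only to ensure that the long-run variance
\[
\sigma^2:=\sum_\triangle\sum_{\tau\in\Z}C_\ell(\tau)=\sum_{\ell=\underline\ell}^{\overline\ell}(2\ell+1)\,2\pi f_\ell(0)
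\]
is positive.

\subsection{The test statistic}

Put $\beta_{\ell m}(t):=\int_{\mathbb S^2}T(x,t)Y_{\ell m}(x)\,dx$ and $\widehat\mu_{\ell m}:=N^{-1}\sum_{t=1}^N\beta_{\ell m}(t)$. The bandwidth $q_N$ is an integer with $1\le q_N<N$ and
\[
q_N\to\infty,\qquad q_N/N\to0 .
\]

\begin{Def}[Variance estimator]
With the Bartlett weights $\omega(\tau):=\big(1-|\tau|/(q_N+1)\big)_+$, let
\[
\widehat\sigma^2:=\sum_\triangle\ \sum_{|\tau|\le q_N}\frac{\omega(\tau)}{N-|\tau|}\sum_{t=1}^{N-|\tau|}\big(\beta_{\ell m}(t)-\widehat\mu_{\ell m}\big)\big(\beta_{\ell m}(t+|\tau|)-\widehat\mu_{\ell m}\big).
\]
\end{Def}

\begin{Def}[CUSUM process]
On the event $\{\widehat\sigma^2>0\}$, let
\[
A_N(s):=\frac1{\widehat\sigma\sqrt N}\sum_{t=1}^{[Ns]}\sum_\triangle\big(\beta_{\ell m}(t)-\widehat\mu_{\ell m}\big),\qquad s\in[0,1].
\]
\end{Def}

\begin{Rem}
Because of the divisor $N-|\tau|$, the estimator can be negative: a single series $(1,-2,2,-1)$ with $q_N=1$ gives $\widehat\sigma^2=-1/6$. We set $A_N:=0$ when $\widehat\sigma^2\le0$. By Lemmas \ref{lem:H0} and \ref{lem:H1} below, the probability of this event tends to zero, so any other convention gives the same limits.
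\end{Rem}

\subsection{The alternative hypothesis}

Let $\alpha_\ell$ be real numbers, and let $g_{\ell m}$ be bounded piecewise continuous functions on $[0,1]$. Put $\oa:=\max_{\underline\ell\le\ell\le\overline\ell}\alpha_\ell$, and define the centered leading profiles
\[
h_{\ell m}:=g_{\ell m}-\int_0^1g_{\ell m}(u)\,du\quad\text{if }\alpha_\ell=\oa,\qquad h_{\ell m}:=0\quad\text{if }\alpha_\ell<\oa .
\]
The limits depend on the profiles only through
\[
G(s):=\sum_\triangle\int_0^sh_{\ell m}(u)\,du,\qquad V:=\sum_\triangle\int_0^1h_{\ell m}(u)^2\,du .
\]

\begin{Assu}[Alternative hypothesis $H_1$]
For $(\ell,m)\in\triangle$,
\[
\mu_{\ell m}(t)=\mu_{\ell m;0}+N^{\alpha_\ell}g_{\ell m}(t/N).
\]
Moreover $\oa\ge-1/2$, $V>0$, and $G$ does not vanish identically.
\end{Assu}

\section{Main Results}

Assumptions \ref{as:cum} and \ref{as:pos} are in force throughout. The arrow $\Longrightarrow$ stands for weak convergence in $D[0,1]$ with the Skorohod topology. We write $W(s)=B(s)-sB(1)$ for the Brownian bridge, $B$ being a standard Brownian motion.

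\begin{theorem}\label{thm:H0}
If $H_0$ holds, then $A_N\Longrightarrow W$ as $N\to\infty$.
\end{theorem}

Under the alternative, the trend enlarges both the numerator and the denominator of $A_N$. The size of the denominator and the net effect are measured by
\[
\sigma_N:=\big(\sigma^2+q_NN^{2\oa}\,V\big)^{1/2}\qquad\text{and}\qquad\rho_N:=N^{\oa+1/2}/\sigma_N .
\]

\begin{theorem}\label{thm:H1}
Suppose that $H_1$ holds, and let $N\to\infty$.
\begin{itemize}
\item[(I)] If $\oa=-1/2$, then $A_N\Longrightarrow W+G/\sigma$.
\item[(II)] If $\oa>-1/2$, then $\rho_N\to\infty$ and $\|A_N/\rho_N-G\|_\infty\to0$ in probability. In particular, set
\[
\begin{aligned}
r_N&:=N^{\oa+1/2}, &\quad K^*&:=\|G\|_\infty/\sqrt{\sigma^2+cV}, &\quad&\text{if }q_NN^{2\oa}\to c\in[0,\infty),\\
r_N&:=\sqrt{N/q_N}, & K^*&:=\|G\|_\infty/\sqrt V, &&\text{if }q_NN^{2\oa}\to\infty ,
\end{aligned}
\]
where the second case includes every $\oa\ge0$. Then $K^*>0$ and
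\[
\Prob\Big(\sup_{s\in[0,1]}|A_N(s)|>K\,r_N\Big)\to
\begin{cases}1&\text{if }K<K^*,\\ 0&\text{if }K>K^*.\end{cases}
\]
\end{itemize}
\end{theorem}

Appendix \ref{app:cum} proves the cumulant inequality, and Appendix \ref{app:var} applies it to $\widehat\sigma^2$. The two theorems follow in Appendices \ref{app:H0} and \ref{app:H1}.

\begin{Rem}
These statements contain Theorems 1 and 2 of \cite{CMV}, where $q_N=o(\sqrt N)$ is assumed and part (II) asserts the limit $1$ for some $K>0$. For an abrupt change, that is, $\alpha_\ell=0$ and $g_{\ell m}(u)=\mu_{\ell m;1}\one_{\{u\ge\eta\}}$ with $0<\eta<1$, the exact constant is
\[
K^*=\sqrt{\eta(1-\eta)}\ \Big|\sum_\triangle\mu_{\ell m;1}\Big|\Big(\sum_\triangle\mu_{\ell m;1}^2\Big)^{-1/2}.
\]
\end{Rem}

\begin{Rem}\label{rem:facts}
Besides the Cram\'er--Wold device, Slutsky's lemma and the continuous mapping theorem, we use two textbook facts on weak convergence.
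\begin{itemize}
\item[(a)] If centered random variables have variances tending to $v\ge0$, and their cumulants of each order $p\ge3$ tend to zero, then they converge in law to $\mathcal N(0,v)$. This is the method of moments \cite[Section 30]{Billingsley}.
\item[(b)] Random elements $\xi_N$ of a separable metric space converge weakly to $\xi$ if $\E F(\xi_N)\to\E F(\xi)$ for every bounded Lipschitz function $F$ \cite[Theorem 11.3.3]{Dudley}.
\end{itemize}
\end{Rem}

\appendix

\section{On the Cumulants of Weighted Sums}\label{app:cum}

Let $x_t$ be a fixed linear combination of the $a_{\ell m}(t)$, $(\ell,m)\in\triangle$. By multilinearity and Assumption \ref{as:cum}, the sums
\[
\Lambda_p:=\sum_{t_2,\dots,t_p\in\Z}|\cum(x_t,x_{t_2},\dots,x_{t_p})|,\qquad p\ge2,
\]
are finite. By stationarity, they do not depend on $t$.

\begin{Lem}\label{lem:cum}
For all finitely supported real weights $(w_t)$ and $(b_{tt'})$, and all $p\ge2$,
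\begin{align}
\Big|\kappa_p\Big(\sum_tw_tx_t\Big)\Big|&\le\Lambda_p\sum_t|w_t|^p,\label{eq:lin}\\
\Var\Big(\sum_{t,t'}b_{tt'}\,x_tx_{t'}\Big)&\le(2\Lambda_2^2+\Lambda_4)\sum_{t,t'}b_{tt'}^2 .\label{eq:quad}
\end{align}
\end{Lem}

\begin{proof}
Let $(\xi_i)$ be any finite family with $\sum_{i_2,\dots,i_p}|\cum(\xi_i,\xi_{i_2},\dots,\xi_{i_p})|\le\Lambda$ for each $i$. Cumulants are multilinear and symmetric, so the inequality of arithmetic and geometric means gives
\[
\Big|\kappa_p\Big(\sum_iw_i\xi_i\Big)\Big|\le\sum_{i_1,\dots,i_p}\frac{|w_{i_1}|^p+\dots+|w_{i_p}|^p}{p}\,|\cum(\xi_{i_1},\dots,\xi_{i_p})|\le\Lambda\sum_i|w_i|^p .
\]
For \eqref{eq:lin}, take the family $(x_t)$. For \eqref{eq:quad}, take $p=2$ and the family $(x_tx_{t'})$, indexed by pairs. Indeed, writing $\gamma$ for the autocovariance of the centered sequence $x$, we have
\[
\Cov(x_{t_1}x_{t_2},x_{t_3}x_{t_4})=\gamma(t_1-t_3)\gamma(t_2-t_4)+\gamma(t_1-t_4)\gamma(t_2-t_3)+\cum(x_{t_1},x_{t_2},x_{t_3},x_{t_4}),
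\]
and the absolute values sum over $(t_3,t_4)$ to at most $2\Lambda_2^2+\Lambda_4$.
\end{proof}

\section{On the Size of \texorpdfstring{$\widehat\sigma^2$}{the Variance Estimator}}\label{app:var}

Write $q=q_N$, and take $N$ so large that $q\le N/2$. On $\R^N$, consider the symmetric bilinear form
\[
Q(y,v):=\sum_{t,t'=1}^Nb_{tt'}\,y_tv_{t'},\qquad b_{tt'}:=\frac{\omega(t-t')}{N-|t-t'|}.
\]
Its entries lie in $[0,2/N]$, and each row has at most $2q+1$ nonzero entries. Exactly $N-|\tau|$ pairs satisfy $t-t'=\tau$, so the vector $\one=(1,\dots,1)$ has $Q(\one,\one)=\sum_\tau\omega(\tau)=q+1$.

We suppress the index $(\ell,m)$, regard $a$ and $\mu$ as vectors in $\R^N$, and use a bar for the average of the entries of a vector. With $z:=a-\bar a\one$ and $d:=\mu-\bar\mu\one$, we have
\begin{equation}\label{eq:form}
\widehat\sigma^2=\sum_\triangle Q(z+d,z+d).
\end{equation}
For a deterministic $v\in\R^N$, the weights $w_t:=\sum_{t'}b_{tt'}v_{t'}$ are $O(q\|v\|_\infty/N)$, and $Q(z,v)=\sum_t(w_t-\bar w)\,a(t)$ is centered. Hence \eqref{eq:lin} with $p=2$ gives
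\begin{equation}\label{eq:cross}
Q(z,v)=O_\Prob\big(q\|v\|_\infty/\sqrt N\big),\qquad\text{and likewise}\qquad\bar a=O_\Prob\big(1/\sqrt N\big).
\end{equation}

\subsection{Behavior under the null hypothesis}

\begin{Lem}\label{lem:H0}
We have $\sum_\triangle Q(z,z)\to\sigma^2$ in probability. Under $H_0$, where $d=0$, this means that $\widehat\sigma^2\to\sigma^2$ in probability.
\end{Lem}

\begin{proof}
By dominated convergence, $\E Q(a,a)=\sum_\tau\omega(\tau)C_\ell(\tau)\to\sum_\tau C_\ell(\tau)$. By \eqref{eq:quad}, $\Var Q(a,a)=O(q/N)$. By \eqref{eq:cross},
\[
Q(a,a)-Q(z,z)=2\bar a\,Q(z,\one)+(q+1)\,\bar a^2=O_\Prob(q/N).
\]
It remains to sum over $\triangle$.
\end{proof}

\subsection{Behavior under the alternative hypothesis}

\begin{Lem}\label{lem:H1}
Under $H_1$, $\widehat\sigma^2/\sigma_N^2\to1$ in probability.
\end{Lem}

\begin{proof}
Since $g$ is bounded and Riemann integrable,
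\begin{equation}\label{eq:trend}
d_t=N^{\oa}\big(h(t/N)+o(1)\big)\qquad\text{uniformly in }1\le t\le N .
\end{equation}
Extend $h$ by zero to the right of $1$. For any sequence of integers $0\le\tau_N\le q$, bounded convergence gives
\[
\frac1N\sum_{t=1}^{N-\tau_N}h\Big(\frac tN\Big)h\Big(\frac{t+\tau_N}N\Big)=\int_0^1h\Big(\frac{\lceil Nu\rceil}N\Big)h\Big(\frac{\lceil Nu\rceil+\tau_N}N\Big)du\to\int_0^1h^2,
\]
because $\tau_N/N\to0$ and $h$ is continuous almost everywhere. As the sequence is arbitrary, the convergence is uniform over the lags $0,\dots,q$. The weights $\omega(\tau)$ add up to $q+1$, and therefore
\[
Q(d,d)=qN^{2\oa}\Big(\int_0^1h^2+o(1)\Big).
\]
By \eqref{eq:cross}, $Q(z,d)=O_\Prob(qN^{\oa-1/2})$. This is $o_\Prob(\sigma_N^2)$, since $qN^{\oa-1/2}\le\sqrt{q/N}\,(1+qN^{2\oa})$ and $\sigma,V>0$. Expanding \eqref{eq:form} and using Lemma \ref{lem:H0}, we get $\widehat\sigma^2=\sigma^2+qN^{2\oa}V+o_\Prob(\sigma_N^2)$.
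\end{proof}

\section{Proof of Theorem \ref{thm:H0}}\label{app:H0}

Define
\[
x_t:=\frac1\sigma\sum_\triangle a_{\ell m}(t),\qquad S_n:=\sum_{t=1}^nx_t,\qquad W_N(s):=\frac1{\sqrt N}\Big(S_{[Ns]}-\frac{[Ns]}NS_N\Big).
\]
Under $H_0$ we have $A_N=(\sigma/\widehat\sigma)W_N$ whenever $\widehat\sigma^2>0$. By Lemma \ref{lem:H0} and Slutsky's lemma, it suffices to prove that
\begin{equation}\label{eq:bridge}
W_N\Longrightarrow W,\qquad\|W_N\|_\infty=O_\Prob(1).
\end{equation}
These two claims concern the noise alone, so they also apply under $H_1$.

\subsection{Convergence on a finite grid}

By \eqref{eq:orth}, the autocovariance $\gamma$ of $x$ has sum $1$. Dominated convergence gives
\[
\E S_n^2/n=\sum_\tau(1-|\tau|/n)_+\,\gamma(\tau)\to1 .
\]
For $s\le s'$, polarization and stationarity now yield
\[
\frac{\E[S_{[Ns]}S_{[Ns']}]}N=\frac{\E S_{[Ns]}^2+\E S_{[Ns']}^2-\E S_{[Ns']-[Ns]}^2}{2N}\to\frac{s+s'-(s'-s)}2=s .
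\]
Any fixed linear combination of values of $S_{[Ns]}/\sqrt N$ has the form $\sum_{t=1}^Nw_tx_t$ with $\max_t|w_t|=O(N^{-1/2})$. By \eqref{eq:lin}, its $p$-th cumulant is $O(N^{1-p/2})$, which tends to zero for $p\ge3$. By Remark \ref{rem:facts}(a), the finite-dimensional distributions of $S_{[Ns]}/\sqrt N$ converge to those of $B$. Hence those of $W_N$ converge to those of $W$.

\subsection{From the grid to the whole path}

Let $M_n:=\max_{0\le i\le n}|S_i|$, and write $\|\cdot\|_4$ for the norm of $L^4(\Prob)$. The fourth power of a maximum is at most the sum of the fourth powers. So, if $M_n^{(1)},\dots,M_n^{(k)}$ each have the law of $M_n$, then, whatever their dependence,
\begin{equation}\label{eq:max}
\big\|\max_{j\le k}M_n^{(j)}\big\|_4\le k^{1/4}\|M_n\|_4 .
\end{equation}
We use this twice.

First take $k=2$. Cutting $\{1,\dots,2n\}$ in half gives $M_{2n}\le|S_n|+\max(M_n,M_n')$, where $M_n':=\max_{0\le i\le n}|S_{n+i}-S_n|$ has the law of $M_n$. By \eqref{eq:lin}, $\E S_n^4=3\kappa_2(S_n)^2+\kappa_4(S_n)=O(n^2)$. Therefore
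\[
\frac{\|M_{2n}\|_4}{\sqrt{2n}}\le2^{-1/4}\,\frac{\|M_n\|_4}{\sqrt n}+O(1).
\]
Since $2^{-1/4}<1$, these ratios stay bounded along the powers of two. As $M_n$ is nondecreasing in $n$, we obtain $\|M_n\|_4=O(\sqrt n)$ for all $n$. In particular, $\|W_N\|_\infty\le2M_N/\sqrt N=O_\Prob(1)$.

Now take any $k\le N$, and put $\Pi_kf(s):=f([ks]/k)$ and $n:=\lceil N/k\rceil\le2N/k$. On each of the $k$ cells $[j/k,(j+1)/k)$ we have $0\le[Ns]-[Nj/k]\le n$. By stationarity and \eqref{eq:max},
\begin{equation}\label{eq:grid}
\E\|W_N-\Pi_kW_N\|_\infty\le\frac1{\sqrt N}\Big(k^{1/4}\|M_n\|_4+\frac nN\,\E|S_N|\Big)\le Ck^{-1/4},
\end{equation}
with $C$ independent of $k$ and $N$.

Let $F$ be a bounded $1$-Lipschitz function on $D[0,1]$. The Skorohod distance is at most the uniform distance, so $F$ is also $1$-Lipschitz for $\|\cdot\|_\infty$. Thus $F(\Pi_kf)$ is a bounded continuous function of $f(0),f(1/k),\dots,f(1)$, and the previous subsection gives $\E F(\Pi_kW_N)\to\E F(\Pi_kW)$ for each $k$. Together with \eqref{eq:grid}, this yields
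\[
\limsup_{N\to\infty}|\E F(W_N)-\E F(W)|\le Ck^{-1/4}+|\E F(\Pi_kW)-\E F(W)| .
\]
The paths of $W$ are uniformly continuous, so the right-hand side tends to zero as $k\to\infty$, by bounded convergence. By Remark \ref{rem:facts}(b), this proves \eqref{eq:bridge} and the theorem. \qed

\section{Proof of Theorem \ref{thm:H1}}\label{app:H1}

With $d$ as in Appendix \ref{app:var}, put $G_N(s):=N^{-\oa-1}\sum_\triangle\sum_{t=1}^{[Ns]}d_t$. Then $\|G_N-G\|_\infty\to0$, by \eqref{eq:trend} and the bound
\[
\sup_{s\in[0,1]}\Big|\frac1N\sum_{t=1}^{[Ns]}h\Big(\frac tN\Big)-\int_0^sh\Big|\le\int_0^1\Big|h\Big(\frac{\lceil Nu\rceil}N\Big)-h(u)\Big|\,du+\frac{\|h\|_\infty}N\to0 .
\]
On the event $\{\widehat\sigma^2>0\}$, the definition of $A_N$ reads
\begin{equation}\label{eq:master}
A_N=\frac{\sigma_N}{\widehat\sigma}\Big(\frac\sigma{\sigma_N}W_N+\rho_NG_N\Big).
\end{equation}
By Lemma \ref{lem:H1}, the probability of this event tends to one, and $\sigma_N/\widehat\sigma\to1$ in probability.

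If $\oa=-1/2$, then $\sigma_N^2=\sigma^2+Vq_N/N\to\sigma^2$ and $\rho_N\to1/\sigma$. So \eqref{eq:bridge} and \eqref{eq:master} give $\|A_N-W_N-G/\sigma\|_\infty\to0$ in probability. Adding the continuous function $G/\sigma$ is a continuous map of $D[0,1]$, and (I) follows from \eqref{eq:bridge}.

If $\oa>-1/2$, then
\[
\rho_N^{-2}=\sigma^2N^{-2\oa-1}+Vq_N/N\to0 .
\]
Divide \eqref{eq:master} by $\rho_N$. Since $\sigma\le\sigma_N$ and $\|W_N\|_\infty=O_\Prob(1)$, we get $\|A_N/\rho_N-G\|_\infty\to0$ in probability. The last display also shows that $r_N^2/\rho_N^2$ tends to $\sigma^2+cV$ in the first case of (II), and to $V$ in the second. Hence $\|A_N\|_\infty/r_N\to K^*$ in probability, and $K^*>0$ because $G\not\equiv0$. \qed

\end{document}
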